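# On the optimal choice of bandwidth for the continuous-time kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a data-driven bandwidth for the continuous-time kernel density estimator which needs no knowledge of the sample paths. For a stationary process in $\mathbb R^d$ with bounded marginal density and $\rho$- and $\beta$-mixing coefficients of order $t^{-a}$, $a>1$, and for kernels such as the Gaussian or Epanechnikov, the mean integrated squared error is at most $1+\varepsilon$ times that of the best fixed bandwidth, plus $O(T^{-1})$. If a square-integrable occupation-time density exists the estimator is asymptotically equivalent to it, and otherwise the remainder is negligible. A second estimator has these properties relative to all kernels of a wide class at once. For processes made of independent, randomly shifted copies of any bounded random path without square-integrable occupation-time density, it attains the exact asymptotic minimax risk over Sobolev balls of every order $m\ge 3d/2$.

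*Keywords:* Density estimation; Bandwidth selection; Stationary processes; Occupation-time density; Oracle inequality

## 1. Introduction

For an independent sample from a bounded density, least-squares cross-validation is asymptotically as good as the best bandwidth, however smooth or rough the density may be (Stone, 1984). With a continuous-time sample $X_t$, $t\in[0,T]$, there is a second unknown, since even the order of the variance is decided by the sample paths. On the real line, irregular paths give order $1/T$ (Castellana and Leadbetter, 1986), differentiable paths typically give $\log(h^{-1})/T$ at bandwidth $h$ (Blanke and Bosq, 1997), and paths which stand still give $1/(Th)$. Sköld and Hössjer (1999) calculated the constant in the logarithmic case with a view to automatic bandwidth selection, and connected the three cases with the occupation-time density (OTD). To use their bandwidth one must however know which case one is in, and there are many intermediate ones (Blanke and Bosq, 2000).

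Bandwidth selection from variance formulae was continued by Sköld (2001), and cross-validation in continuous time was studied by El Heda and Louani (2018). Adaptive estimators are known at the discrete-time rate and under Castellana–Leadbetter type conditions (Comte and Merlevède, 2002, 2005), and for diffusions (Strauch, 2018). Blanke (2003) obtains almost sure rates which adapt to an index of path regularity. To our knowledge no rule has been shown to attain the risk of the best bandwidth for arbitrary paths. The difficulty is that $T$ times this risk may be bounded or grow very slowly. The logarithmic factors which are harmless for mixing sequences (see e.g. Lerasle, 2011) can therefore not be afforded.

We will show that a penalized form of cross-validation solves the problem, assuming of the process only a bounded marginal density and polynomial $\rho$- and $\beta$-mixing. Bivariate densities need not exist, and the search is over all scalar bandwidths $h>0$. We then let the data choose the kernel as well. Finally we show that the resulting estimator cannot be beaten even by a constant factor over Sobolev balls of sufficiently high order. This is done in a model with independent pieces of path, whose shape has an arbitrary bounded law without square-integrable OTD.

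## 2. The variance

Let $X_t$ be a measurable process in $\mathbb R^d$ and $\lambda_i(B)=\int_{i-1}^i\mathbf 1_{\{X_t\in B\}}\,\mathrm dt$ its occupation measures. We only use that the sequence $\lambda_i$ is stationary, so discrete samples viewed as step functions are included. Let $f$ be the density of $E\lambda_1$, which for a stationary process is the marginal density. We assume throughout that for some $M<\infty$ and $a>1$

1. $f\le M$,
2. $\rho(k)+\beta(k)\le Mk^{-a}$ for $k\ge1$.

Here $\rho(k)$ is the maximal correlation between $(\lambda_i)_{i\le0}$ and $(\lambda_i)_{i\ge k}$, and $\beta(k)$ is the total variation distance between their joint law and the product of their laws. Unless otherwise stated, constants $c,C$ depend only on $d,M,a$ and the kernels concerned. For centred variables $y_i=y(\lambda_i)$ we have

$$E\Big|\sum_1^ny_i\Big|^2\le CnE|y_1|^2,\qquad E\Big|\sum_1^ny_i\Big|^4\le C\big(n^2(E|y_1|^2)^2+nE|y_1|^4\big).\tag{2.1}$$

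The first inequality follows from $\sum\rho(k)<\infty$. The second is Theorem 1.1 of Shao (1995), which needs only $\sum\rho(2^k)^{1/2}<\infty$.

For integer $T$ put $\mu=T^{-1}\sum_1^T\lambda_i$ and $Z=\mu-f$. With $K_h=h^{-d}K(\cdot/h)$, the kernel estimator, its bias and its risk are

$$f_h(u)=K_h*\mu(u)=\frac1T\int_0^TK_h(u-X_t)\,\mathrm dt,\qquad b_h=K_h*f-f,\qquad R(K,h)=E\|f_h-f\|^2,$$

where $\|\cdot\|$ is the norm of $L^2(\mathbb R^d)$. We write $\langle\psi,g\rangle=\int\psi\,\mathrm dg$ and $\hat g(\xi)=\int e^{-i\xi\cdot x}g(\mathrm dx)$. Integrals over frequencies include the factor $(2\pi)^{-d}$, so that $\|g\|^2=\int|\hat g|^2$. Let also
$$\|F\|_W^2=\sum_{k\in\mathbb Z^d}\ \sup_{k+[0,1]^d}F^2 .$$

We call an even real $K\in L^2$ *regular* if $\hat K$ is continuous, $\hat K(0)=1$, $\|\hat K\|_W<\infty$ and, for some $s\ge1$ and $c>0$,

$$1-\hat K(\xi)\ge c\min(1,|\xi|)^s.\tag{2.2}$$

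We call it *smooth* if in addition $K$ is continuous, $\hat K$ is continuously differentiable off the origin and, with the same $s$,

$$|K(x)|\le C(1+|x|)^{-d-1},\qquad|\xi\cdot\nabla\hat K(\xi)|\le Cq(|\xi|),\qquad q(t)=\min(t^s,t^{-(d+1)/2}).\tag{2.3}$$

Every bounded, symmetric, compactly supported probability density is regular. The Gaussian kernel and the Epanechnikov kernel $c(1-|x|^2)_+$ are smooth.

The influence of the paths is summarized by

$$v(\xi)=E|\hat\lambda_1(\xi)|^2,\qquad V(h)=\int_{|\xi|\le1/h}v(\xi)\,\mathrm d\xi .$$

By Plancherel's theorem, $V$ is bounded if and only if $\lambda_1$ has a density with $E\|\lambda_1\|^2<\infty$. We then say that there is a *square-integrable OTD*. Its connection with the $T^{-1}$-rate is studied in Bosq and Davydov (1999).

**Theorem 2.1.** *For all $h>0$, all integers $T\ge1$ and all real functions $F$ we have $V(h/2)\le CV(h)$ and*

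$$TE\int F(h\xi)^2|\hat Z(\xi)|^2\,\mathrm d\xi\le C\int F(h\xi)^2v(\xi)\,\mathrm d\xi\le C\|F\|_W^2V(h).\tag{2.4}$$

*If $K$ is regular then conversely*

$$V(h)\le C\big(1+TE\|K_h*Z\|^2\big)\le C\big(1+TR(K,h)\big).\tag{2.5}$$

**Proof.** We use Wiener's majorant argument. Let $\phi$ be an even probability density with $\hat\phi\ge0$ supported by the unit ball. For every $\xi_0$,

$$\int\hat\phi(h(\xi-\xi_0))v(\xi)\,\mathrm d\xi=E\iint\phi_h(x-y)e^{-i\xi_0\cdot(x-y)}\lambda_1(\mathrm dx)\lambda_1(\mathrm dy)\le\int\hat\phi(h\xi)v(\xi)\,\mathrm d\xi\le V(h).$$

Since $\hat\phi\ge\frac12$ near the origin, a finite covering shows that the integral of $v$ over any ball of radius $A/h$ is at most $C_A\int\hat\phi(h\xi)v(\xi)\,\mathrm d\xi$. This gives $V(h/2)\le CV(h)$ and the second inequality of (2.4). The first follows from (2.1).

For (2.5), choose $A$ such that $\hat K^2\ge\hat\phi(A\,\cdot)/4$. The form $[g,g']=\langle\phi_{Ah}*g,g'\rangle$ is positive semidefinite, and it is nonnegative on positive measures. By the covering bound, $W=E[\lambda_1,\lambda_1]\ge cV(h)$. As $[f,f]\le\|f\|^2\le M$, we have both

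$$E[\lambda_i-f,\lambda_k-f]\ge W\mathbf 1_{\{i=k\}}-M\quad\text{and, for }i\neq k,\quad E[\lambda_i-f,\lambda_k-f]\ge-\rho(|i-k|)W.$$

Take $k_0$ with $\sum_{k>k_0}\rho(k)\le\frac14$. Using the first bound for $|i-k|\le k_0$ and the second otherwise gives
$$4TE\|K_h*Z\|^2\ge TE[Z,Z]\ge W/2-(2k_0+1)M.\qquad\square$$

**Example 2.1.** Let $X$ be stationary Gaussian with independent, identically distributed coordinates and $E|X_\tau-X_0|^2\asymp\tau^{2H}$ on $[0,1]$. Then $v(\xi)\asymp(1+|\xi|)^{-1/H}$. So $V(h)$ is bounded, of order $\log(h^{-1})$ or of order $h^{1/H-d}$ according as $Hd<1$, $Hd=1$ or $Hd>1$.

**Remark 2.1.** Assumption 2 holds e.g. for Gaussian processes with rational spectral density, for reversible geometrically ergodic Markov processes and for finitely dependent processes.

## 3. Selecting the bandwidth

To avoid rounding, $T$ is from now on a multiple of 12. Divide $[0,T]$ into twelve equal intervals with normalized occupation measures $\mu_1,\dots,\mu_{12}$, and put $Z_i=\mu_i-f$. Write $i\sim k$ if $i\ne k$ have the same parity. There are 60 such ordered pairs, and the corresponding intervals are at least $T/12$ apart.

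Let $\Lambda(x)=c_de^{-|x|}$ be the kernel with $\hat\Lambda(\xi)=(1+|\xi|^2)^{-(d+1)/2}$. For finite signed measures put $\langle g,g'\rangle_h=\langle\Lambda_h*g,g'\rangle$, with norm $\|g\|_h$. For a smooth kernel $K$ define

$$\begin{aligned}
\mathrm{CV}(h)&=\|f_h\|^2-\frac{2}{60}\sum_{i\sim k}\langle K_h*\mu_i,\mu_k\rangle,\\
D(h)&=\max|\langle K_h*(\mu_i-\mu_{i'}),\mu_k-\mu_{k'}\rangle|,\\
\tilde V(h)&=T\max_{i\sim k}\|\mu_i-\mu_k\|_h^2,
\end{aligned}$$

where the maximum in $D$ is over four distinct indices of the same parity. Our criterion is

$$\mathrm{Crit}(h)=\mathrm{CV}(h)+2D(h)+\frac wT\big(1+\tilde V(h)\big)^{3/4}.\tag{3.1}$$

In this section $w=1$, but we keep track of a general $w\ge1$ for later use.

Let $\tilde h>0$ be a measurable choice which comes within $T^{-2}$ of the infimum of (3.1). Let $\tilde f$ be $f_{\tilde h}$, scaled down to norm $\sqrt{\log T}$ should its norm be larger. If the infimum is $-\infty$, put $\tilde f=0$.

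The first term of (3.1) is a block cross-validation which omits neighbours (cf. Hart and Vieu, 1990; Arlot and Lerasle, 2016). The second guards against a rare coincidence between two intervals. The third is larger than the fluctuations of CV but smaller than the variance, in the spirit of Cavalier and Golubev (2006).

We need a maximal inequality in which the number of bandwidths does not appear. It plays the role of Kneip's (1994) bound for ordered smoothers in regression. The proof combines an oscillation inequality, of a type familiar in ergodic theory (Jones et al., 1998), with the chaining of Ossiander (1987). For a finite signed measure $g$ and an interval $J\subset(0,\infty)$ put

$$\omega_g(J)=\int_J\int q(h|\xi|)^2|\hat g(\xi)|^2\,\mathrm d\xi\,\frac{\mathrm dh}h .$$

Integrating first in $h$, and using (2.2) for the first inequality, we get

$$\omega_f((0,h])\le C\|b_h\|^2,\qquad\omega_g([h,\infty))\le C\|g\|_h^2.\tag{3.2}$$

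The second inequality holds whatever the value of $s$ in $q$. We write $\operatorname{osc}_J$ for the supremum minus the infimum over $h\in J$.

**Lemma 3.1.** *Let $H$ be a continuous kernel satisfying (2.3), let $g$ be nonrandom, and put $\nu(\psi)=n^{-1/2}\sum_1^n\langle\psi,\lambda_i-f\rangle$. If $\omega_g(J)\le r^2$ then*
$$E\big(\operatorname{osc}_J\nu(H_h*g)\big)^2\le Cr^2 .$$
*If moreover $g=f$ and $nr^2\ge1$, the fourth moment is at most $Cr^4$.*

**Proof.** Write $\psi_h=H_h*g$. We first show that the pointwise oscillation over $J'=[h_0,h_1]$ satisfies

$$\|\operatorname{osc}_{J'}\psi_h\|^2\le C\omega_g(J').\tag{3.3}$$

If $g'$ is obtained by restricting $\hat g$ to a set of frequencies, differentiation in $h$ gives

$$\|\operatorname{osc}_{J'}H_h*g'\|\le C\int_{J'}\Big(\int q(h|\xi|)^2|\hat g'(\xi)|^2\,\mathrm d\xi\Big)^{1/2}\frac{\mathrm dh}h .$$

When $h_1\le2h_0$, (3.3) follows by the Cauchy–Schwarz inequality. Otherwise split the frequencies at $|\xi|=1/h_1$ and $|\xi|=1/h_0$. For the lowest and the highest part the integrand above is a constant multiple of $h^s$ and of $h^{-(d+1)/2}$ respectively. Since $h_1>2h_0$, the square of its integral is at most $C$ times the integral of its square.

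For the middle part $g'$, the function $\sup_h|H_h*g'|$ is bounded by a multiple of the Hardy–Littlewood maximal function of $g'$, and so has norm at most $C\|g'\|$. On these frequencies $\int_{J'}q(h|\xi|)^2\,\mathrm dh/h\ge c$, whence $\|g'\|^2\le C\omega_g(J')$. This proves (3.3).

We may now assume that $g\neq0$ and, by monotone convergence, that $J$ is compact. For $l\ge0$ divide $J$ into $2^l$ half-open intervals of equal $\omega_g$-measure. By continuity it suffices to consider those $h$ which are left endpoints at some level. Let $h_l$ now denote the left endpoint of the interval of level $l$ containing $h$, and $\Delta_l(x)$ the oscillation of $\psi_\cdot(x)$ over that interval. After multiplying $r$ by a constant we have $\|\Delta_l\|\le r2^{-l/2}$. In the second case of the lemma we also have $|\psi_h|\le r\sqrt n$, because $f$ is bounded.

Put $a_l=2r\sqrt n\,2^{-l/2}$ and $\tau(x)=\inf\{l:\Delta_l(x)>a_l\}$. Then

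$$\psi_h-\psi_{h_0}=\sum_{l\ge0}(\psi_{h_{l+1}}-\psi_{h_l})\mathbf 1_{\{\tau>l\}}+\sum_{l\ge0}(\psi_h-\psi_{h_l})\mathbf 1_{\{\tau=l\}}.$$

Since the $\lambda_i$ are positive measures and $\Delta_l>a_l$ on $\{\tau=l\}$,

$$\big|\nu\big((\psi_h-\psi_{h_l})\mathbf 1_{\{\tau=l\}}\big)\big|\le|\nu(\Delta_l\mathbf 1_{\{\tau=l\}})|+2\sqrt n\,M\|\Delta_l\|^2/a_l\le|\nu(\Delta_l\mathbf 1_{\{\tau=l\}})|+Mr2^{-l/2}.$$

Consider the functions $(\psi_{h_{l+1}}-\psi_{h_l})\mathbf 1_{\{\tau>l\}}$, $l\ge0$, and $\Delta_l\mathbf 1_{\{\tau=l\}}$, $l\ge1$. As $h$ varies there are at most $3\cdot2^l$ of them at level $l$. Each has norm at most $r2^{-l/2}$ and is bounded by $\sqrt2a_l$; for the second kind this is because $\Delta_l\le\Delta_{l-1}\le a_{l-1}$ on $\{\tau=l\}$.

By (2.1) and $E|\langle\psi,\lambda_1\rangle|^p\le M\int|\psi|^p$, the value of $\nu$ at each of these functions has $L^4$-norm at most $Cr2^{-l/2}$. Their maximum thus has $L^4$-norm at most $Cr2^{-l/4}$, which is summable.

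There remains the single variable $\nu(\Delta_0\mathbf 1_{\{\tau=0\}})$. It has $L^2$-norm at most $Cr$, and it vanishes in the second case, where $\Delta_0\le a_0$. $\square$

**Theorem 3.1.** *Let $K$ be smooth and assume 1 and 2. For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon,K,d,M$ and $a$, such that for all $T$*

$$E\|\tilde f-f\|^2\le(1+\varepsilon)\inf_{h>0}R(K,h)+\frac CT.\tag{3.4}$$

**Proof.** Let $\varepsilon<1$. Put $I(h)=T\|f_h-f\|^2$ and $B_{ik}(h)=\langle K_h*Z_i,Z_k\rangle$, and let $\bar B$ be the average of $B_{ik}$ over $i\sim k$. All indices occur equally often in these pairs, so

$$\frac1{60}\sum_{i\sim k}\langle K_h*\mu_i,\mu_k\rangle=\langle K_h*f,f\rangle+2\langle K_h*f,Z\rangle+\bar B(h).\tag{3.5}$$

Hence $\Phi(h)=T(\mathrm{Crit}(h)+\|f\|^2+2\langle f,Z\rangle)$ equals

$$\Phi(h)=I(h)-2T\langle b_h,Z\rangle-2T\bar B(h)+2TD(h)+w(1+\tilde V(h))^{3/4}.\tag{3.6}$$

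We bound $\Phi$ from below uniformly in $h$, and from above at a fixed $h$. Let $\gamma=9/16$. In the lower bound, $C_\varepsilon$ depends on $\varepsilon$ only.

*The linear term.* Put $x=x(h)=1+T\|b_h\|^2$ and

$$S_0=\sup_h\,x^{-\gamma}\,T\big(|\langle b_h,Z\rangle|+|\langle K_h*b_h,Z\rangle|\big).$$

By (3.2), the bandwidths with $x\le2^{l+1}$ lie in an interval starting at zero whose $\omega_f$-measure is at most $C2^l/T$. We have $K_h*b_h=(K*K)_h*f-K_h*f$, the kernel $K*K$ satisfies (2.3), and both pairings in $S_0$ tend to zero in probability as $h\to0$. By Lemma 3.1, $T$ times their supremum over that interval has $L^4$-norm at most $C2^{l/2}$. As $\sum_l2^{l/2-l\gamma}<\infty$, we get $ES_0^4\le C$.

Now $I(h)\ge x-1-2S_0x^\gamma$. Two applications of Young's inequality give

$$\begin{aligned}\varepsilon I(h)-2T\langle b_h,Z\rangle&\ge\varepsilon x-1-4S_0x^\gamma\\&\ge-C_\varepsilon(1+S_0)^{16/7}\ge-\tfrac12w-C_\varepsilon w^{-3/4}(1+S_0^4).\end{aligned}\tag{3.7}$$

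*The bilinear term.* For $i\sim k$ put

$$S_{ik}=\sup_h\frac{T\big(|B_{ik}(h)|+|\langle Z_i,Z_k\rangle_h|\big)}{(1+T\|Z_i\|_h^2)^\gamma}.$$

For a function of the six $Z_i$ of one parity, let $E_\otimes$ denote its expectation when these are made independent. Given $Z_i$, the bandwidths with $1+T\|Z_i\|_h^2\le2^{l+1}$ form a half-line of $\omega_{Z_i}$-measure at most $C2^l/T$, and both pairings vanish as $h\to\infty$. Apply Lemma 3.1 with $g=Z_i$, $n=T/12$ and $H=K$ or $H=\Lambda$, and sum over $l$ as before. This gives $E_\otimes(S_{ik}^2\mid Z_i)\le C$.

Denote the four other indices of the same parity by $i_1,k_1,i_2,k_2$ and put

$$Y_{ik}=\min_{t=1,2}\,(S_{ik_t}+S_{ki_t}+S_{i_tk_t}).$$

Under $E_\otimes$ the two sums are conditionally independent given $(Z_i,Z_k)$, with bounded conditional second moments. Since $\min(y_1,y_2)^4\le y_1^2y_2^2$ for $y_1,y_2\ge0$, we get $E_\otimes Y_{ik}^4\le C$.

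Let $Y=\max_{i\sim k}Y_{ik}$ and $u=u(h)=1+T\max_i\|Z_i\|_h^2$. Use the minimizing $t$ in

$$|B_{ik}-B_{ik_t}-B_{ki_t}+B_{i_tk_t}|\le D,\qquad\|Z_i\|_h^2\le\|Z_i-Z_{k_t}\|_h^2+2\langle Z_i,Z_{k_t}\rangle_h .$$

We obtain, for all $h$,

$$T|\bar B|\le TD+Yu^\gamma,\qquad u\le1+\tilde V+2Yu^\gamma .$$

Thus either $u\le2(1+\tilde V)$ or $u^{7/16}\le4Y$. In the first case $2Yu^\gamma\le4Y(1+\tilde V)^{9/16}$, and in the second $2Yu^\gamma\le(4Y)^{16/7}$. In both, Young's inequality gives
$$2Yu^\gamma\le\tfrac12w(1+\tilde V)^{3/4}+C_\varepsilon w^{-3/4}Y^4 .$$
Together with (3.6) and (3.7) this yields, for all $h>0$,

$$\Phi(h)\ge(1-\varepsilon)I(h)-C_\varepsilon w^{-3/4}\Big(1+S_0^4+\sum_{i\sim k}Y_{ik}^4\Big).\tag{3.8}$$

*Conclusion.* We may assume $\log T\ge M$, since otherwise $T$ and the loss are both bounded. The scaling in the definition of $\tilde f$ is then a projection on a ball which contains $f$. It cannot increase the loss, and $T\|\tilde f-f\|^2\le N:=4T\log T$. For any fixed $h$, (3.6) and (3.8) give

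$$(1-\varepsilon)T\|\tilde f-f\|^2\le I(h)+2T|\langle b_h,Z\rangle|+w(1+\tilde V(h))^{3/4}+C(1+S_0^4)+G_1+G_2,$$

where $G_1$ and $G_2$ are the sums of $10T|B_{ik}(h)|+C_\varepsilon w^{-3/4}Y_{ik}^4$ over the odd and the even pairs. This also holds when the infimum of the criterion is $-\infty$, as the right side is then infinite by (3.8).

The left side is at most $N$, so each $G_j$ may be replaced by $\min(G_j,N)$. The joint law of the six $Z_i$ of one parity is within total variation distance $5\beta(T/12)$ of the product law, by five applications of the definition of $\beta$. Since $N\beta(T/12)\le C$,

$$E\min(G_j,N)\le E_\otimes G_j+C .$$

Put $y=TR(K,h)=EI(h)$. By (2.1) and Theorem 2.1,

$$TE|\langle b_h,Z\rangle|\le Cy^{1/2},\qquad TE_\otimes|B_{ik}(h)|\le CV(h)^{1/2},\qquad E\tilde V(h)\le CV(h)\le C(1+y).$$

Hence $(1-\varepsilon)TE\|\tilde f-f\|^2\le y+C(1+y)^{3/4}\le(1+\varepsilon)y+C$, with $C$ independent of $h$. Renaming $\varepsilon$ gives (3.4). $\square$

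The remainder in (3.4) matters only when there is a square-integrable OTD, and in that case the rule finds it.

**Theorem 3.2.** *Let $K$ be smooth, assume 1 and 2, and let $T\to\infty$.*

(i) *If there is no square-integrable OTD, then*
$$\limsup\frac{E\|\tilde f-f\|^2}{\inf_hR(K,h)}\le1 .$$

(ii) *If there is a square-integrable OTD, so that $\mu\in L^2$, then $TE\|\tilde f-\mu\|^2\to0$ and*
$$E\|\tilde f-f\|^2=\inf_hR(K,h)+o(T^{-1}).$$

**Proof.** By (2.2),

$$\inf_{h\ge\delta}\|b_h\|>0\qquad\text{for every }\delta>0.\tag{3.9}$$

For $h<\delta$ we have $TR(K,h)\ge cV(\delta)-1$ by (2.5). So in case (i) $T\inf_hR(K,h)\to\infty$, and the claim follows from (3.4).

In case (ii) put

$$\mathcal E(h)=T\sum_i\int\min(1,h|\xi|)|\hat Z_i(\xi)|^2\,\mathrm d\xi,\qquad\mathcal E=T\sum_i\|Z_i\|^2 .$$

The function $\mathcal E(h)$ is increasing. Moreover $E\mathcal E(\delta)\le C\int\min(1,\delta|\xi|)v(\xi)\,\mathrm d\xi$, which tends to zero with $\delta$, uniformly in $T$. The variables $\mathcal E$ are uniformly integrable: by (2.1), the frequencies $|\xi|\le A$ contribute a term with bounded second moment, and the others a term with mean at most $C\int_{|\xi|>A}v$.

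From (3.5) we get $T(\mathrm{Crit}(h)+\|\mu\|^2)=T\|f_h-\mu\|^2+\Psi(h)$, where

$$\Psi(h)=2T\big(\langle K_h*Z,Z\rangle-\bar B(h)+D(h)\big)+w(1+\tilde V(h))^{3/4}$$

is a function of the $Z_i$ alone. Both $|1-\hat K(\xi)|$ and $1-\hat\Lambda(\xi)$ are at most $C\min(1,|\xi|)$, so $|\Psi(h)-\Psi(0+)|\le C\mathcal E(h)$. Comparing $\tilde h$ with bandwidths tending to zero gives

$$T\|f_{\tilde h}-\mu\|^2\le C\mathcal E(\tilde h)+T^{-1}\le C\mathcal E+1.\tag{3.10}$$

In particular $\|b_{\tilde h}\|\le\|f_{\tilde h}-\mu\|+C\|Z\|\to0$ in probability, and so $\tilde h\to0$ in probability by (3.9). The left side of (3.10) therefore tends to zero in probability, and by uniform integrability in mean.

For large $T$ we have $\|\tilde f-\mu\|\le\|f_{\tilde h}-\mu\|+\|Z\|\mathbf 1_{\{\|\mu\|^2>\log T\}}$. As $T\|Z\|^2\le\mathcal E$, it follows that $TE\|\tilde f-\mu\|^2\to0$, and hence $E\|\tilde f-f\|^2=E\|Z\|^2+o(T^{-1})$.

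Finally $R(K,0+)=E\|Z\|^2=O(T^{-1})$. Bandwidths $h\ge\delta$ are eventually worse than this by (3.9), while for $h<\delta$

$$TR(K,h)\ge TE\|Z\|^2-C\int\sup_{h<\delta}|1-\hat K(h\xi)^2|\,v(\xi)\,\mathrm d\xi .$$

The last integral tends to zero with $\delta$. Thus $\inf_hR(K,h)=E\|Z\|^2+o(T^{-1})$. $\square$

**Example 3.1.** Use the Epanechnikov kernel on the real line, and assume 1 and 2. For a differentiable process satisfying the conditions of Corollary 2.1 in Sköld and Hössjer (1999) we get
$$\limsup T(\log T)^{-1}E\|\tilde f-f\|^2\le f_{X_0'}(0)/2,$$
the constant given by their optimal bandwidth. For an ergodic diffusion with square-integrable OTD, the same rule is equivalent to the local time estimator, whose efficiency was established by Kutoyants (1998). For a step function it does as well as the best bandwidth for the underlying discrete sample.

## 4. Selecting the kernel

A fixed kernel cannot profit from smoothness beyond its order. For independent observations, Rigollet (2006) gave an estimator which competes with a large class of kernels simultaneously. This is possible for arbitrary paths too.

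**Theorem 4.1.** *There is an estimator $f^*$, whose definition depends only on $d$, such that under assumptions 1 and 2 the conclusions of Theorems 3.1 and 3.2 hold with $f^*$ in place of $\tilde f$ for every regular kernel $K$.*

**Proof.** Take a countable set of even functions $\chi\in C_c^\infty$ with values in $[0,1)$ which is $\|\cdot\|_W$-dense among the continuous even $[0,1]$-valued functions of finite norm. Let $K^1,K^2,\dots$ enumerate the kernels with Fourier transforms

$$1-(1-\chi)(1-\psi_{\delta,k}),\qquad\psi_{\delta,k}(\xi)=\exp\big(-(|\xi|/\delta)^{2k}\big),$$

for rational $\delta\in(0,1)$ and integer $k\ge1$. They are smooth, with $s=2k$, and $0\le\hat K^j\le1$.

Let $c_j$ bound $1+ES_0^4+\sum E_\otimes Y_{ik}^4$ for the kernel $K^j$, for all $T$ and all processes satisfying 1 and 2 with $M=j$ and $a=1+1/j$. Give $K^j$ the weight $w_j=(2^jc_j)^{4/3}$ in (3.1). Select $(\tilde\jmath,\tilde h)$ by minimizing over both $j$ and $h$, and define $f^*$ from this pair as $\tilde f$ was defined from $\tilde h$.

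Inequality (3.8) holds for all $j$ and $h$ at once if its last term is summed over $j$. For given $M$ and $a$ the bound $c_j$ is valid for all but finitely many $j$, so the expectations of these terms are summable. The conclusion of the proof of Theorem 3.1 now applies unchanged and gives, for every $j$,

$$E\|f^*-f\|^2\le(1+\varepsilon)\inf_hR(K^j,h)+C_{\varepsilon,j}/T.\tag{4.1}$$

Let $K$ be regular. Replacing $\hat K$ by its positive part preserves regularity and does not increase the risk. To prove (3.4) we may thus assume $0\le\hat K\le1$, and $c\le1$ in (2.2).

Since $\psi_{\delta,k}(\xi)\le\exp(1-|\xi|^2/\delta^2)$, we can choose $\delta$ with $\|(1-\hat K)\psi_{\delta,k}\|_W\le\varepsilon$ for all $k$. Next choose $\chi$ with $\|\chi-\hat K\|_W\le\varepsilon c(\delta/2)^s$. Then choose $k$ with $(|\xi|/\delta)^{2k}\le c|\xi|^s$ for $|\xi|\le\delta/2$. Considering $|\xi|\le\delta/2$ and $|\xi|>\delta/2$ separately, the corresponding kernel satisfies
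$$1-\hat K^j\le(1+\varepsilon)(1-\hat K).$$
Moreover $\hat K^j-\hat K=(\chi-\hat K)(1-\psi_{\delta,k})+(1-\hat K)\psi_{\delta,k}$ has $W$-norm at most $2\varepsilon$. The first property controls the bias, and the second controls the variance through (2.4) and (2.5). Thus

$$R(K^j,h)\le(1+C\varepsilon)R(K,h)+C/T\qquad\text{for all }h,$$

with $C$ independent of $\varepsilon\in(0,1)$. With (4.1) this proves (3.4) for $f^*$.

The facts about $\inf_hR(K,h)$ in the proof of Theorem 3.2 used only regularity. It therefore remains to show that $TE\|f^*-\mu\|^2\to0$ in case (ii). Let $\Psi_j$ be the function $\Psi$ for $K^j$, and $\Delta=T\|K^{\til\jmath}_{\tilde h}*\mu-\mu\|^2$. As $|\hat K^j|\le1$, we have $\Psi_j(h)\ge w_j-C\mathcal E$ uniformly in $j$. Comparison with $(1,0+)$ gives
$$\Delta+w_{\tilde\jmath}\le C(1+\mathcal E).$$
So $\Delta$ is uniformly integrable and $\tilde\jmath$ is bounded in probability. Comparison with $(\tilde\jmath,0+)$ gives (3.10) with a constant depending on $\tilde\jmath$. The argument after (3.10) then shows that $\Delta\to0$ in probability, hence in mean, and the scaling is handled as before. $\square$

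**Remark 4.1.** The rule of Section 3 is explicit, whereas the weights $w_j$ are far too large for practical use. The purpose of $f^*$ is to show what can be attained.

## 5. The best possible constant

Sköld and Hössjer (1999) showed that kernel estimators can be beaten when position and velocity are known to be independent. We now show that knowing the law of the increments, however completely, is not enough for this. The model extends their representation of a discrete sample as a step function.

Let $\eta_t$, $t\in[0,1)$, be any measurable random path in $\mathbb R^d$ which is bounded by a constant. Consider processes

$$X_{i-1+t}=\zeta_i+\eta^i_t,\qquad0\le t<1,$$

where the pairs $(\zeta_i,\eta^i)$ are independent and identically distributed and $\eta^i$ has the law of $\eta$. The conditional law of the shift $\zeta_i$ given $\eta^i$ is arbitrary. Let $\mathcal P$ be the class of such processes for which $\int|\xi|^{2m}|\hat f(\xi)|^2\,\mathrm d\xi\le Q^2$.

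All members of $\mathcal P$ have the same function $v=E|\hat\lambda|^2$, where $\lambda$ is the occupation measure of $\eta$. With the filter $p_h(\xi)=(1-|h\xi|^m)_+$ of Pinsker (1980), put

$$R_T^*=\inf_{h>0}\Big\{Q^2h^{2m}+\frac1T\int p_h^2\,v\Big\}.$$

**Theorem 5.1.** *Assume that, as $h\to0$,*

1. $V(h)\to\infty$,
2. $h^{m-3d/2}/V(h)\to0$ *(which follows from the first condition if $m\ge3d/2$).*

*Then for every $Q>0$, with the infimum taken over all estimators,*

$$\inf_{\bar f}\sup_{\mathcal P}E\|\bar f-f\|^2\sim\sup_{\mathcal P}E\|f^*-f\|^2\sim R_T^*\qquad\text{as }T\to\infty .$$

**Proof.** Since $V(h)\le Ch^{-d}$, the second condition forces $m>d/2$. The densities in $\mathcal P$ are therefore uniformly bounded, and the standing assumptions hold uniformly. The kernel with transform $p_1$ is regular, and its risk is at most the expression in braces. The first condition gives $TR_T^*\to\infty$, so the upper bound follows from Theorem 4.1.

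The lower bound follows Pinsker's Bayesian scheme. The perturbation of the law of the shift is here averaged along the path.

Fix $\varepsilon\in(0,1)$. By continuity there is $h=h_T$ with

$$TQ^2h^{2m}=\int p_h(1+\varepsilon-p_h)v.\tag{5.1}$$

Necessarily $h\to0$. Put $A=\int p_hv$. By Theorem 2.1 and (5.1),

$$A\asymp V(h)\to\infty,\qquad\varepsilon A\le TQ^2h^{2m}\le2A,\qquad TR_T^*\le(1+\varepsilon)A.\tag{5.2}$$

Let $L$ be large. Below, $o(\cdot)$ refers to $T\to\infty$ followed by $L\to\infty$, and constants may depend on $\varepsilon,m,Q$ and $\eta$ but not on $L$.

*A lattice of frequencies.* Let $\Xi=(2\pi/L)\mathbb Z^d$, and let $\varphi$ be an even $C^\infty$ probability density supported by $|x|\le\frac14$. Then $\hat\varphi\ge\frac12$ on $|\xi|\le2$. If $\lambda'$ is a complex measure with $|\lambda'|\le\lambda$, then $\varphi_h*\lambda'$ is supported by a cube of side $L$. Parseval's identity for Fourier series gives

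$$L^{-d}\sum_{\xi\in\Xi,\,|\xi|\le2/h}|\hat\lambda'(\xi)|^2\le4\|\varphi_h*\lambda'\|^2\le4\|\varphi_h*\lambda\|^2,$$

and the right side has mean at most $CA$ by (2.4). Apply this to $e^{-iz\cdot x}\lambda(\mathrm dx)$ and to a multiple of $(e^{-iz\cdot x}-1)\lambda(\mathrm dx)$. With the same range of summation, for all $z$,

$$L^{-d}\sum v(\xi+z)\le CA,\qquad L^{-d}\sum E|\hat\lambda(\xi+z)-\hat\lambda(\xi)|^2\le CA\min(1,|z|)^2.\tag{5.3}$$

From now on sums are over those $\xi\in\Xi$ with $0<|\xi|<1/h$ and $v(\xi)\ge h^dA/L$. Then

$$L^{-d}\sum p_hv=A+o(A),\qquad L^{-d}\sum p_h(1-p_h)v=TQ^2h^{2m}-\varepsilon A+o(A).\tag{5.4}$$

To see this, write each corresponding integral as the average, over $z\in[-\pi/L,\pi/L]^d$, of $L^{-d}$ times the sum over $\Xi+z$. Replacing $z$ by zero costs $o(A)$, by (5.3), the Cauchy–Schwarz inequality and the uniform continuity of $p_1$. The omitted lattice points contribute at most $1+CA/L$.

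*The prior.* Let $r=L^{-d}\mathbf 1_{[0,L]^d}*\varphi$. Then $r\le L^{-d}$ and $\hat r$ vanishes on $\Xi\setminus\{0\}$, so the functions $e_\xi(x)=\cos(\xi\cdot x)+\sin(\xi\cdot x)$ are orthonormal with weight $r$. Also $L^d|\hat r|^2$ is $\hat\varphi^2$ times a Fejér kernel which concentrates at the origin. Hence

$$L^d\|r\|^2\to1,\qquad L^d\int|z|^\kappa|\hat r(z)|^2\,\mathrm dz\to0\quad(\kappa>0).\tag{5.5}$$

Let $\vartheta_\xi$ be independent copies of a bounded symmetric variable with variance 1, having a $C^1$ density with Fisher information at most $1+\varepsilon$. Put

$$\theta_\xi=\sigma_\xi\vartheta_\xi,\qquad\sigma_\xi^2=\frac{p_h(\xi)}{(1+\varepsilon-p_h(\xi))\,Tv(\xi)} .$$

Given $\eta$, let the shift have density

$$r(x)\Big(1+\sum\theta_\xi s_\xi(x,\eta)\Big),\qquad s_\xi(x,\eta)=\int_0^1e_\xi(x+\eta_t)\,\mathrm dt .$$

This integrates to one. It is nonnegative for large $T$, since for fixed $L$, by (5.2) and the second condition,

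$$\sum|\theta_\xi|=O\big(h^{-d}(Th^dA)^{-1/2}\big)=O\big(h^{m-3d/2}/A\big)\to0 .$$

With $c_0=(1-i)/2$ we have $s_\xi=2\operatorname{Re}\big(c_0e^{i\xi\cdot x}\hat\lambda(-\xi)\big)$, which gives $E\int r\,s_\xi s_{\xi'}=v(\xi)\mathbf 1_{\{\xi=\xi'\}}$. So for large $T$ the Fisher information of one pair $(\zeta,\eta)$ is at most $(1+\varepsilon)\operatorname{diag}v(\xi)$ throughout the support of the prior.

*The marginal density.* It is $f_\theta=f_0+\sum\theta_\xi g_\xi$, where $f_0=r*E\lambda$ and

$$\hat g_\xi(y)=c_0\,\hat r(y-\xi)E[\hat\lambda(y)\hat\lambda(-\xi)]+\bar c_0\,\hat r(y+\xi)E[\hat\lambda(y)\hat\lambda(\xi)].$$

We compare $g_\xi$ with $g_\xi^0=v(\xi)re_\xi$. For $k\in\{0,m\}$ let $\delta_{\xi,k}$ have transform $|hy|^k\hat g_\xi(y)-|h\xi|^k\hat g_\xi^0(y)$. By the Cauchy–Schwarz inequality,

$$\|\delta_{\xi,k}\|^2\le Cv(\xi)\int|\hat r(z)|^2\,E\Big||h(\xi+z)|^k\hat\lambda(\xi+z)-|h\xi|^k\hat\lambda(\xi)\Big|^2\mathrm dz .$$

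As $|h\xi|<1$, $h\le1$ and $m>\frac12$, we have $\big(|h(\xi+z)|^k-|h\xi|^k\big)^2\le C(|z|+|z|^{2m})$. So (5.3) and (5.5) give

$$E\Big\|\sum\theta_\xi\delta_{\xi,k}\Big\|^2=\sum\sigma_\xi^2\|\delta_{\xi,k}\|^2\le\frac{CA}T\,L^d\int(|z|+|z|^{2m})|\hat r(z)|^2\,\mathrm dz=o(A/T).\tag{5.6}$$

Since $e_\xi^2\le2$, we have $L^{-d}\ge\int r^2e_\xi^2\ge L^{-d}-2(L^{-d}-\|r\|^2)$. Thus $\|g_\xi^0\|^2=(1+o(1))L^{-d}v(\xi)^2$, uniformly in $\xi$.

*The Bayes risk.* The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for a linear functional $c^{\mathsf T}\theta$ from below by $c^{\mathsf T}\mathcal I^{-1}c$. Here $\mathcal I$ is the mean Fisher information of the sample plus the information of the prior. Apply it to the coordinates of $f_\theta$ in an orthonormal basis. Even if all pairs $(\zeta_i,\eta^i)$ are observed, every estimator has Bayes risk at least

$$\sum\frac{\|g_\xi\|^2}{(1+\varepsilon)(Tv(\xi)+\sigma_\xi^{-2})}=\sum\frac{p_h(\xi)\|g_\xi\|^2}{(1+\varepsilon)^2\,Tv(\xi)}=\frac{A+o(A)}{(1+\varepsilon)^2T}.\tag{5.7}$$

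In the last step we used (5.4) and (5.6), the coefficient of $\|g_\xi\|^2$ being at most $\sigma_\xi^2$.

It remains to restrict the prior to $\mathcal P$. By orthonormality and $r\le L^{-d}$,

$$\Big\|\sum\theta_\xi|h\xi|^kg_\xi^0\Big\|^2\le\Sigma_k:=L^{-d}\sum|h\xi|^{2k}v(\xi)^2\theta_\xi^2 .$$

We have $\Sigma_0\le CA/T$ surely. As $|h\xi|^m=1-p_h(\xi)$, (5.4) gives
$$E\Sigma_m\le Q^2h^{2m}-(\varepsilon-o(1))A/T.$$
The terms of $\Sigma_m$ are independent and bounded by $C/T$, so $\operatorname{Var}\Sigma_m\le CA/T^2=o(A^2/T^2)$. The Sobolev norm of $f_0$ is $o(1)$ by (5.5). In view of (5.2) and (5.6), the event $G$ that the process belongs to $\mathcal P$ and $\|f_\theta-f_0\|^2\le C_1A/T$ has prior probability $1-o(1)$, for a suitable $C_1$.

Given any estimator, project it on the ball of squared radius $C_1A/T$ about $f_0$. On $G$ this does not increase the loss. On the complement of $G$ the loss is now at most $C(A/T+\|\sum\theta_\xi\delta_{\xi,0}\|^2)$, which contributes $o(A/T)$ to the Bayes risk. By (5.7) and (5.2), the maximal risk over $\mathcal P$ of the original estimator is at least $((1+\varepsilon)^{-3}-o(1))R_T^*$. Let $\varepsilon\to0$. $\square$

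**Example 5.1.** If $V(h)\sim\kappa h^{-b}$ with $b>0$ and $m>3d/2-b$, the minimax risk is asymptotic to

$$\inf_h\Big\{Q^2h^{2m}+\frac{2m^2\kappa}{(m+b)(2m+b)}\,\frac{h^{-b}}T\Big\}\asymp T^{-2m/(2m+b)}.$$

Constant paths have $b=d$, and we recover the Pinsker constant for independent observations (for $d=1$ see Golubev, 1992). If $V(h)\sim\kappa\log(h^{-1})$, which is the order found for differentiable paths on the line, and $m\ge3d/2$, the minimax risk is asymptotic to $\kappa(\log T)/(2mT)$. The one estimator $f^*$ attains all these constants without knowing $m$, $Q$ or the law of $\eta$.

**Remark 5.1.** The processes in $\mathcal P$ may jump at integer times. The lower bound does not apply to submodels with further structure, such as the independence used by Sköld and Hössjer (1999). The results of Sections 3 and 4 hold in those models too, provided assumptions 1 and 2 of Section 2 do.
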